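# Minimizing the Age of Information under a Collision Constraint with Imperfect Spectrum Sensing: Optimal Policy and Second-Order Tradeoff

Claude

*Autonomous unpublished manuscript*

**Abstract.** A slotted secondary IoT device (SIoT) sends status updates in the band of an unslotted primary user (PU) whose idle and busy periods are exponential. Its collision rate may not exceed $\eta$. Wang, Chen, Gu, Li and Vucetic showed that a randomized age threshold minimizes the average Age of Information (AoI) under perfect sensing, and left imperfect sensing open. We treat every memoryless sensor and every positive, nondecreasing, unbounded age penalty $f$ with $f(\delta+1)/f(\delta)\to1$. We prove that an optimal policy compares the posterior odds of a busy channel with an age-dependent threshold and randomizes in at most one state. For the linear penalty and any informative sensor, the optimal AoI as $\eta\to0$ is $\kappa/(2\eta)+1/2$ plus a remainder. We give $\kappa$ in closed form and determine the remainder up to constant factors. For binary detectors with missed detections, the remainder changes from vanishing to diverging at an explicit boundary. Applying the perfect-sensing policy to such a detector can lose an arbitrarily large factor.

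## I. Introduction

Cognitive radio lets a monitoring device use a licensed band while its owner is silent. The freshness of the delivered data is measured by the AoI, the time since the newest delivered update was generated [2]. If the PU is not synchronized with the device, every transmission risks a collision, so freshness must be traded against the protection of the PU.

Wang et al. [1] solved this problem for a device that senses the channel without error. Their Theorems 1 and 2 show that it is optimal to transmit when the channel is idle and the age has reached a threshold, with randomization in at most one state. They leave imperfect sensing as future work.

Sensing errors change the problem in two ways. First, past readings matter, so the state includes a belief about the channel. Second, a failed transmission is informative but inconclusive, since it may result from a missed PU, a returning PU or an outage. The values of waiting and of transmitting are then both nonlinear concave functions of the belief, and concavity alone does not limit how often they cross.

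### A. Contributions

- **Optimal policy.** For every memoryless sensor, all traffic rates, every outage probability below one and every penalty satisfying (2), a posterior threshold policy with at most one randomized state is optimal (Theorems 1 and 2). The structure theorems of [1] are a special case.
- **Optimal tradeoff.** For the linear penalty and every informative sensor, we find the optimal AoI as $\eta\to0$, with matching upper and lower bounds on the order of the remainder (Theorem 3). A two-parameter policy attains this expansion.
- **Benchmark.** For a binary detector, the policy of [1] applied to the detector output can be worse than optimal by an unbounded factor (Proposition 1).

For imperfect sensors we do not prove that the optimal thresholds are monotone in the age. Corollary 1 bounds the thresholds of the Lagrangian problem from below by a monotone sequence.

### B. Related Work

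The closest structural results are those of Yao, Bedewy and Shroff [3] and of X. Wang et al. [4]. They prove belief thresholds for AoI minimization over a hidden two-state channel. Their models have no noisy sensor, and every transmission reveals the channel state, so the value of transmitting is affine in the belief.

Leng and Yener [5] study AoI with imperfect sensing for an energy harvesting device and a slotted PU. Chen, Zhao and Swami [6] maximize throughput under sensing errors and a collision constraint. Inconclusive failures also occur in Ross's two-site search problem, for which Li [7] recently proved threshold optimality. That problem has no additional sensor, age-dependent cost or constraint. Comparisons of composed belief maps, which we use in Appendix B, also appear in the threshold results of Dance and Silander [8].

Several tools below are standard: Lagrangian relaxation [9], [10], concavity of the value function [11], the stationary filter and its exponential forgetting [12], [13], and the expression of AoI through moments of the time between deliveries [14].

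## II. System Model and Problem Formulation

### A. PU Model

The PU alternates between idle ($I$) and busy ($B$) periods, which are independent and exponential with rates $\alpha>0$ and $\beta>0$. Let $X_t$ be its state at the start of the unit slot $t$. With $r=e^{-(\alpha+\beta)}$, the transition matrix is

$$\Sigma=\begin{pmatrix}p_{II}&p_{IB}\\p_{BI}&p_{BB}\end{pmatrix}=\frac1{\alpha+\beta}\begin{pmatrix}\beta+\alpha r&\alpha-\alpha r\\ \beta-\beta r&\alpha+\beta r\end{pmatrix}.\tag{1}$$

Thus $\det\Sigma=r$. The stationary idle probability is $p_I=\beta/(\alpha+\beta)$.

### B. SIoT Model

At the start of slot $t$ the SIoT obtains a reading $Y_t$. Given the PU trajectory, the readings are independent, and $Y_t$ has density $\ell_{X_t}$ with respect to a fixed measure $dy$. Put $L_t=\ell_B(Y_t)/\ell_I(Y_t)\in[0,\infty]$. The sensor is *informative* if its two laws differ, and *perfect* if $\ell_I\ell_B=0$.

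The SIoT then either waits or transmits a fresh update. A transmission collides if the PU is busy at any time in the slot. Otherwise it is delivered, unless an independent outage of probability $\phi\in[0,1)$ occurs. In a slot that starts idle, the probabilities of collision and of delivery are therefore

$$c=1-e^{-\alpha},\qquad s=(1-\phi)e^{-\alpha}.$$

The SIoT learns whether the update was delivered, but not the cause of a failure.

### C. PU Protection Requirement

Let $N_t=1$ if a collision occurs in slot $t$, and $N_t=0$ otherwise. Its conditional mean is the cost function of [1]: a transmission costs $c$ in an idle slot and $1$ in a busy slot. With sensing errors, one busy period can be hit several times, and every hit is counted.

### D. Problem Formulation

The age $\Delta_t$ returns to $1$ after a delivery and otherwise grows by $1$. Initially $\Delta_1=1$ and $X_1=I$. We assume throughout that the penalty $f$ satisfies

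$$f>0,\qquad f\text{ nondecreasing},\qquad f(\delta)\to\infty,\qquad f(\delta+1)/f(\delta)\to1.\tag{2}$$

The case $f(\delta)=\delta$ is the average AoI. For a causal, possibly randomized policy $\pi$, define

$$C(\pi)=\limsup_{n\to\infty}\frac1n\sum_{t=1}^n\mathbb E f(\Delta_t),\qquad D(\pi)=\limsup_{n\to\infty}\frac1n\sum_{t=1}^n\mathbb E N_t.$$

**Problem 1.** Given $\eta>0$, minimize $C(\pi)$ subject to $D(\pi)\le\eta$. Denote the optimal value by $C^*(\eta)$.

## III. CMDP Framework for the Optimal Policy

### A. CMDP Formulation

We write Problem 1 as a constrained Markov decision process (CMDP). Its state is $(\Delta_t,z_t)$, where $z_t\in[0,\infty]$ is the posterior odds of $X_t=B$ after reading $Y_t$.

Let $q=1-s/p_{II}$. Since $p_{II}>e^{-\alpha}$, we have $0<q<1$. A delivery implies that the next slot starts idle. Hence the joint probabilities of a failed transmission and of the next PU state form the matrix

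$$F=\begin{pmatrix}qp_{II}&p_{IB}\\p_{BI}&p_{BB}\end{pmatrix}.$$

Define

$$\Phi(z)=\frac{p_{IB}+p_{BB}z}{p_{II}+p_{BI}z},\qquad \Psi(z)=\frac{p_{IB}+p_{BB}z}{qp_{II}+p_{BI}z},\qquad \bar z=\Phi(\infty)=\frac{p_{BB}}{p_{BI}}.$$

By Bayes' rule,

$$z_{t+1}=\begin{cases}L_{t+1}\Phi(z_t)&\text{after waiting},\\ L_{t+1}\Psi(z_t)&\text{after a failure},\\ 0&\text{after a delivery}.\end{cases}\tag{3}$$

Under a stationary policy, deliveries divide time into i.i.d. cycles. Let $\tau$ be the length of the first cycle and $N$ its number of collisions. If $\mathbb E\tau<\infty$, the renewal-reward theorem gives

$$C=\frac{\mathbb E\sum_{k\le\tau}f(k)}{\mathbb E\tau},\qquad D=\frac{\mathbb EN}{\mathbb E\tau}.\tag{4}$$

### B. Optimal Policy

A *threshold policy* transmits at age $\delta$ exactly when $z$ lies in a set of the form $[0,\theta_\delta)$ or $[0,\theta_\delta]$, where $\theta_\delta\in[0,\infty]$.

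**Theorem 1.** For every sensor, all $\alpha,\beta,\eta>0$, every $\phi\in[0,1)$ and every $f$ satisfying (2), Problem 1 has an optimal stationary policy with $\mathbb E\tau<\infty$ that randomizes, with a fixed probability, between two threshold policies differing in at most one state.

*Proof.* See Appendix C.

The proof puts a price $\lambda>0$ on collisions. Write beliefs as unnormalized row vectors $v=(v_I,v_B)\ge0$, with $|v|=v_I+v_B$, $e_I=(1,0)$ and $e_B=(0,1)$. The optimality equation is

$$h_\delta(v)=(f(\delta)-g)|v|+\min\{W_\delta(v),T_\delta(v)\},\tag{5}$$

where the values of waiting and of transmitting are

$$W_\delta(v)=H_{\delta+1}(v\Sigma),\qquad T_\delta(v)=\lambda(cv_I+v_B)+H_{\delta+1}(vF),$$

and

$$H_\delta(v)=\int h_\delta\big(v_I\ell_I(y),\,v_B\ell_B(y)\big)\,dy.$$

**Lemma 1.** For each $\lambda>0$, equation (5) has a finite solution $(g_\lambda,h)$ with the following properties.

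1. Each $h_\delta$ is concave and positively homogeneous.
2. The numbers $\omega_\delta=h_\delta(e_I)$ satisfy $\omega_1=0$ and $\omega_{\delta+1}-\omega_\delta\ge f(\delta+1)-f(\delta)$.
3. Every policy has $C+\lambda D\ge g_\lambda$. Equality holds for every *$\lambda$-greedy* policy, meaning a stationary policy that uses only minimizers in (5). Such a policy also satisfies
$$\mathbb E\sum_{k\le\tau}f(k)\le2g_\lambda\,\#\{k:f(k)<2g_\lambda\}.\tag{6}$$
4. The quantities $g_\lambda$, $W_\delta(v)$ and $T_\delta(v)$ are continuous in $\lambda$.

*Proof.* See Appendix A.

### C. Policy Structure

**Theorem 2.** Fix $\lambda>0$ and $\delta\ge1$. If $T_\delta(1,z)\le W_\delta(1,z)$, then $T_\delta(1,z')<W_\delta(1,z')$ for all $0\le z'<z$. Moreover, $T_\delta(e_B)>W_\delta(e_B)$. In particular, at each age the two actions tie at no more than one value of the odds.

*Proof.* See Appendix B.

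**Corollary 1.** For all $\lambda>0$, $\delta\ge1$ and finite $z$,

$$T_\delta(1,z)-W_\delta(1,z)\le\lambda(c+z)-s\omega_{\delta+1},$$

with equality for a perfect sensor. Hence the thresholds of a $\lambda$-greedy policy satisfy $\theta_\delta\ge s\omega_{\delta+1}/\lambda-c$, and this bound increases to infinity with $\delta$.

*Proof.* A concave, positively homogeneous function is superadditive, and $H_\delta(e_I)=\omega_\delta$. Therefore

$$H_\delta(v+xe_I)\ge H_\delta(v)+x\omega_\delta\qquad(x\ge0).\tag{7}$$

Apply this to $(1,z)\Sigma=(1,z)F+se_I$. For a perfect sensor $H_\delta$ is linear, so (7) is an equality. ∎

With a perfect sensor, $z\in\{0,\infty\}$. A greedy policy then waits on a busy channel. On an idle channel it transmits if $\omega_{\delta+1}>\lambda c/s$ and waits if $\omega_{\delta+1}<\lambda c/s$. For $f(\delta)=\delta$ the sequence $\omega_\delta$ is strictly increasing, and we recover the randomized age threshold of [1].

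## IV. Analysis of the Age–Collision Tradeoff

In this section $f(\delta)=\delta$ and the sensor is informative. The letter $K$ denotes positive constants that may change from line to line. These constants, and those in asymptotic notation, depend only on $\alpha$, $\beta$, $\phi$ and the sensor.

### A. The Stationary Filter

Let $\xi$ be the essential infimum of $L_t$ in the idle state. Then $L_t\ge\xi$ almost surely in both states. Also $\xi<1$, because the two laws differ. The equation $z=\xi\Phi(z)$ has the unique nonnegative solution

$$z_*=\frac{\sqrt{(p_{II}-\xi p_{BB})^2+4\xi p_{IB}p_{BI}}-(p_{II}-\xi p_{BB})}{2p_{BI}}.$$

Put

$$\kappa=\frac{c+z_*}{s},\qquad \rho=\xi\Phi'(z_*)=\frac{\xi r}{(p_{II}+p_{BI}z_*)^2}.\tag{8}$$

Since $\Phi$ is concave and $\Phi(0)>0$, we have $z\Phi'(z)<\Phi(z)$. Hence $\rho<1$.

Let $(X_t,Y_t)_{t\in\mathbb Z}$ be stationary, and let $Z_t=L_t\Phi(Z_{t-1})$ be the odds of a device that has always listened and never transmitted. Appendix D constructs this process. Define

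$$Q(\epsilon)=\mathbb P(Z_0\le z_*+\epsilon).$$

**Lemma 2.** Almost surely $Z_0\ge z_*$, and $Q(\epsilon)>0$ for all $\epsilon>0$. If $\xi>0$ and $V_j=L_{-j}-\xi$, then for every $n\ge1$,

$$\frac1K\sup_{j\ge0}\rho^j\min\{V_j,1\}\le Z_0-z_*\le K\Big(\rho^n+\sum_{j=0}^{n-1}\rho^jV_j\Big).\tag{9}$$

*Proof.* See Appendix D.

### B. Calculation of the Collision Rate and the Average AoI

A transmission at finite odds $z$ collides with probability $(c+z)/(1+z)$ and is delivered with probability $s/(1+z)$. The first probability is $(c+z)/s$ times the second. Summing over a cycle and using (4), every stationary policy with $\mathbb E\tau<\infty$ satisfies

$$D\ge\frac{c+\mathbb Ez_\tau}{s\,\mathbb E\tau},\qquad 2C-1=\frac{\mathbb E\tau^2}{\mathbb E\tau}.\tag{10}$$

The first relation is an equality if the policy never transmits at $z=\infty$.

For real $\Gamma\ge1$ and $\epsilon>0$, let $\pi(\Gamma,\epsilon)$ be the policy that transmits when it is enabled and $z\le z_*+2\epsilon$. It is disabled at ages below $\lfloor\Gamma\rfloor$ and enabled at ages above $\lfloor\Gamma\rfloor$. At age $\lfloor\Gamma\rfloor$ it is enabled with probability $\lfloor\Gamma\rfloor+1-\Gamma$.

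**Lemma 3.** For all sufficiently small $\epsilon$ and all $\Gamma\ge1$, the policy $\pi(\Gamma,\epsilon)$ satisfies $\mathbb E(\tau-\lfloor\Gamma\rfloor)^2\le K/Q(\epsilon)^2$.

*Proof.* See Appendix D.

### C. Calculation of the Optimal AoI

Define

$$\epsilon_\eta=\inf\{\epsilon>0:\ \epsilon\,Q(\epsilon)^2\ge\eta^2\}.$$

Then $\epsilon_\eta\ge\eta^2$. By Lemma 2, $\epsilon_\eta\to0$ as $\eta\to0$.

**Theorem 3.** For $f(\delta)=\delta$ and every informative sensor, as $\eta\to0$,

$$C^*(\eta)=\frac{\kappa}{2\eta}+\frac12+\Theta\Big(\frac{\epsilon_\eta}{\eta}\Big),\tag{11}$$

and the last term is positive. In particular, $\eta C^*(\eta)\to\kappa/2$. For a suitable $\Gamma$, the policy $\pi(\Gamma,2\epsilon_\eta)$ is feasible and its AoI has the same expansion.

*Proof.* See Appendix E.

The leading term depends on the sensor only through $\xi$. The remainder reflects how long the SIoT must wait for odds close to $z_*$.

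**Corollary 2.** The remainder in (11) has the following orders.

1. If $L_t=0$ with positive probability, as for a perfect sensor, it is $\Theta(\eta)$.
2. Consider a binary detector with false alarm probability $P_f$ and miss probability $P_m$, where $0<P_m<1-P_f$. Then $\xi=P_m/(1-P_f)$. With $\nu=(1-P_f)(p_{II}+p_{BI}z_*)$ and $d=\ln\nu/\ln\rho$, the remainder is
$$\Theta\big(\eta^{(1-2d)/(1+2d)}\big).$$
It vanishes if $\nu^2>\rho$, has constant order if $\nu^2=\rho$, and diverges if $\nu^2<\rho$.
3. Consider an energy detector whose reading is Gamma distributed with shape $m$, with scale $1$ when idle and scale $1+\mathrm{snr}>1$ when busy. Then $\xi=(1+\mathrm{snr})^{-m}$, and the remainder is
$$\eta^{-1}\exp\Big(-(1+o(1))\sqrt{(2/m)\ln(1/\rho)\ln(1/\eta)}\Big).$$

*Proof.* See Appendix F.

## V. The Age-Threshold Benchmark

For the binary detector of Corollary 2, the direct use of [1] is to transmit whenever the age is at least $\Gamma$ and the detector reports idle. We allow $\Gamma$ to be randomized between two values.

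**Proposition 1.** Let $f(\delta)=\delta$, and let $\kappa_0=c/s$ be the value of $\kappa$ under perfect sensing. Every feasible benchmark policy has $C\ge\kappa_b/(2\eta)$, where

$$\kappa_b=\frac{c+\xi\alpha/\beta}{s}\ge\kappa_0\Big(1+\frac\xi\beta\Big).$$

If $\alpha\le\beta$, then $\kappa\le\kappa_0\big(1+e^\alpha\xi/(1-\xi)\big)$. Hence, for a fixed detector, $\kappa_b/\kappa\to\infty$ as $\beta\to0$ with $\alpha\le\beta$.

*Proof.* Condition on $\Gamma$. Let $n_I$ and $n_B$ be the expected numbers of slots in a cycle that have age at least $\Gamma$ and start idle and busy, respectively. Both are finite. A cycle contains one delivery, so $s(1-P_f)n_I=1$.

A slot followed by a busy slot cannot end the cycle. Therefore $n_B\ge p_{IB}n_I+p_{BB}n_B$, which gives $n_B\ge(\alpha/\beta)n_I$. It follows that

$$\mathbb EN=c(1-P_f)n_I+P_mn_B\ge\kappa_b.$$

After averaging over $\Gamma$, feasibility gives $C\ge\mathbb E\tau/2\ge\kappa_b/(2\eta)$. The lower bound on $\kappa_b$ uses $c\le\alpha$.

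If $\alpha\le\beta$, then $p_{BB}\le p_{II}$, and the equation for $z_*$ gives $(1-\xi)p_{II}z_*\le\xi p_{IB}$. Now use $p_{IB}\le c$ and $p_{II}\ge e^{-\alpha}$. ∎

## VI. Numerical Results

The table evaluates the closed forms above for traffic parameters used in [1]. No simulation is involved, and the entries do not depend on $\phi$.

| $\alpha$ | $\beta$ | $P_f$ | $P_m$ | Optimal $\kappa/\kappa_0$ | Benchmark bound $\kappa_b/\kappa_0$ | Exponent of $\eta$ in the remainder |
|---|---|---|---|---|---|---|
| 0.02 | 0.4 | 0.1 | 0.1 | 1.10 | 1.28 | 0.83 |
| 0.01 | 0.03 | 0.1 | 0.1 | 1.12 | 4.72 | 0.81 |
| 0.002 | 0.006 | 0.1 | 0.1 | 1.12 | 19.5 | 0.82 |
| 0.02 | 0.4 | 0.6 | 0.2 | 1.63 | 2.26 | −0.26 |

In the first three rows, sensing errors of 10% raise the leading term of the optimal AoI by less than 13%. In the third row the benchmark is asymptotically more than 17 times worse than optimal. The last row lies on the diverging side of the boundary in Corollary 2.

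## VII. Conclusions

For every memoryless sensor and every penalty satisfying (2), a posterior threshold policy with at most one randomized state solves the collision-constrained problem. For the linear penalty and informative sensors, we found the leading term of the optimal AoI as $\eta\to0$ and the exact order of the remainder. We leave open whether the optimal thresholds are always monotone in the age for the linear penalty.

## Appendix A: Proof of Lemma 1

**Construction.** Fix $\lambda>0$ and $g\in\mathbb R$. Set $h^n_{n+1}=0$, and define $h^n_\delta$ for $\delta\le n$ by (5). For $|v|=1$, this is the least expected sum of $f(\Delta_t)-g+\lambda N_t$, accumulated until delivery or through age $n$. By induction, $h_\delta^n$ is homogeneous, concave in $v$, and concave in $(\lambda,g)$.

Since $f(k)<g$ for only finitely many $k$, we have $h^n_\delta\ge-K|v|$. For the same reason, $h^n_\delta$ is eventually nondecreasing in $n$. In this appendix $K$ may also depend on $f$, $\lambda$ and $g$.

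Always transmitting delivers within any two slots with probability at least $sp_{BI}$. By (2), for every $\epsilon>0$ we have $f(\delta+k)\le K_\epsilon(1+\epsilon)^kf(\delta)$. Together these give

$$h^n_\delta(v)\le Kf(\delta)|v|.\tag{12}$$

By monotone convergence, $h_\delta=\lim_nh^n_\delta$ is finite and solves (5). It inherits homogeneity, concavity and (12), which proves property 1. Both $h_\delta(v)$ and $H_\delta(v)$ are finite and concave in $(\lambda,g)$, hence continuous on $(0,\infty)\times\mathbb R$.

We have $h_1(e_I)\ge0$ at $g=0$, and $h_1(e_I)\to-\infty$ as $g\to\infty$. Choose $g_\lambda\ge0$ with $h_1(e_I)=0$. Induction also gives

$$h^{n+1}_{\delta+1}(v)\ge h^n_\delta(v)+(f(\delta+1)-f(\delta))|v|,$$

which proves property 2.

**Verification.** Let $v_t$ be the normalized belief and $\mathcal F_t$ the history before the decision in slot $t$. A delivery leads to the value $h_1(e_I)=0$, so (5) gives

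$$h_{\Delta_t}(v_t)\le f(\Delta_t)-g_\lambda+\mathbb E[\lambda N_t+h_{\Delta_{t+1}}(v_{t+1})\mid\mathcal F_t],$$

with equality for greedy policies. Summing and using (12),

$$ng_\lambda\le\sum_{t\le n}\mathbb E[f(\Delta_t)+\lambda N_t]+K\,\mathbb Ef(\Delta_{n+1}).$$

If $C<\infty$, the last term is bounded along a subsequence. Hence $C+\lambda D\ge g_\lambda$ for every policy.

For a greedy policy, sum the equalities up to $\min\{\tau,n\}$. Since $h_{n+1}\ge0$ for large $n$, letting $n\to\infty$ gives

$$\mathbb E\Big[\sum_{k\le\tau}(f(k)-g_\lambda)+\lambda N\Big]\le0.$$

The inequality $f(k)-g_\lambda\ge f(k)/2-g_\lambda\mathbf 1\{f(k)<2g_\lambda\}$ now yields (6), and so $\mathbb E\tau<\infty$. By (4), $C+\lambda D\le g_\lambda$. This proves property 3.

Finally, $g_\lambda=\min_\pi(C+\lambda D)$ is nondecreasing and concave in $\lambda$, hence continuous. Property 4 follows. ∎

## Appendix B: Proof of Theorem 2

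Since $e_BF=e_B\Sigma$, we have $T_\delta(e_B)-W_\delta(e_B)=\lambda>0$. The rest of the proof depends on the sign of $\det F$.

### Case 1: $\det F\le0$

Conditioning on the time $x$ of the first PU return gives

$$p_{IB}=\int_0^1\alpha e^{-\alpha x}\,\frac{\alpha+\beta e^{-(\alpha+\beta)(1-x)}}{\alpha+\beta}\,dx>c\,p_{BB}.\tag{13}$$

Let $u=(p_{BB},-p_{IB})$. Then $u\Sigma=re_I$ and $uF=(\det F)e_I$. Put $v=(1,z)$ and $v'=v+xu$. As $x$ ranges over $(0,z/p_{IB}]$, the odds of $v'$ range over $[0,z)$.

By (7) and $\omega_{\delta+1}\ge0$, the function $H_{\delta+1}$ is nondecreasing in its first coordinate. Hence

$$W_\delta(v')\ge W_\delta(v),\qquad H_{\delta+1}(v'F)\le H_{\delta+1}(vF).$$

The collision term changes by $\lambda x(cp_{BB}-p_{IB})$, which is negative by (13). Thus $(T_\delta-W_\delta)(v')<(T_\delta-W_\delta)(v)$. Homogeneity gives the claim.

### Case 2: $\det F>0$

Call a concave, positively homogeneous function $h$ *admissible* if, for every $a\ge0$,

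$$b\mapsto\lambda b+h(qa,b)-h(a,b)\quad\text{is nondecreasing on }[0,\infty).$$

We show by backward induction that every $h_\delta^n$ of Appendix A is admissible. The zero function is admissible. Suppose that $h=h^n_{\delta+1}$ is admissible, and let $H,W,T$ be built from it.

**Step 1: sensing.** Since $\int\ell_B\,dy=1$,

$$\lambda b+H(qa,b)-H(a,b)=\int\big[\lambda b\ell_B+h(qa\ell_I,b\ell_B)-h(a\ell_I,b\ell_B)\big]dy.$$

So $H$ is admissible. Put $U(y)=H(1,y)$, and let primes denote right derivatives. Since $H(q,y)=qU(y/q)$, admissibility and concavity give

$$0\le U'(y_1)-U'(y_2)\le\lambda\qquad(0<y_1\le y_2\le y_1/q).\tag{14}$$

**Step 2: comparing the actions.** As $\det F>0$, both $\Phi$ and $\Psi$ are increasing and map $[0,\infty)$ into $(0,\bar z)$. Their formulas give

$$\Phi(z)\le\Phi(z/q)\le\Psi(z)\le\Phi(z)/q,\qquad \Psi(z)\le\Psi(z/q)\le\Psi(z)/q.\tag{15}$$

Regard $W$ and $T$ as functions of $z$ through $v=(1,z)$. They are locally Lipschitz. Differentiating $W=(p_{II}+p_{BI}z)U(\Phi(z))$ and the corresponding formula for $T$ gives

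$$W'(z)=J(\Phi(z)),\qquad T'(z)=\lambda+J(\Psi(z)),$$

where $J(y)=p_{BI}U(y)+(p_{BB}-p_{BI}y)U'(y)$.

Let $0<y_1\le y_2<\bar z$. By concavity, $U(y_2)-U(y_1)$ lies between $U'(y_2)(y_2-y_1)$ and $U'(y_1)(y_2-y_1)$. Substituting these bounds gives

$$(p_{BB}-p_{BI}y_2)\big(U'(y_1)-U'(y_2)\big)\le J(y_1)-J(y_2)\le(p_{BB}-p_{BI}y_1)\big(U'(y_1)-U'(y_2)\big).$$

So $J$ is nonincreasing on $(0,\bar z)$. By (14),

$$J(y_1)-J(y_2)\le\lambda p_{BB}\qquad\text{if also }y_2\le y_1/q.\tag{16}$$

Equations (15) and (16) give

$$T'(z)-W'(z)\ge\lambda-\lambda p_{BB}=\lambda p_{BI}>0.\tag{17}$$

**Step 3: minimizing.** Let $M=\min\{W,T\}$. By (17), $M'=T'$ on the initial interval where $T<W$, and $M'=W'$ elsewhere. We claim that $M'(z)-M'(z/q)\le\lambda$.

- If $z$ and $z/q$ both lie in that interval, the difference is $J(\Psi(z))-J(\Psi(z/q))$. It is at most $\lambda$ by (15) and (16).
- If neither does, the difference is $J(\Phi(z))-J(\Phi(z/q))$. It is at most $\lambda$ for the same reason.
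- If only $z$ does, the difference is $\lambda+J(\Psi(z))-J(\Phi(z/q))$. It is at most $\lambda$ because $\Phi(z/q)\le\Psi(z)$ and $J$ is nonincreasing.

Hence $\lambda z+qM(z/q)-M(z)$ is nondecreasing. The linear term of (5) adds only a constant to this expression. By homogeneity, $h^n_\delta$ satisfies the admissibility condition for all $a>0$, and the case $a=0$ is trivial. This completes the induction.

Letting $n\to\infty$ in the integrated form of (17) shows that $T_\delta(1,z)-W_\delta(1,z)-\lambda p_{BI}z$ is nondecreasing. This proves the theorem. ∎

## Appendix C: Proof of Theorem 1

**Limits of policies.** Suppose that the transmission probabilities of stationary policies $\pi_j$ converge pointwise to those of $\pi$, and that $\mathbb E_{\pi_j}\sum_{k\le\tau}f(k)$ is bounded. Drive all policies with the same PU trajectory, readings, outages and uniform randomization variables. Almost surely, any fixed number of initial actions under $\pi_j$ eventually agree with those under $\pi$.

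By Fatou's lemma, $\mathbb E_\pi\tau<\infty$, so $\tau$ and $N$ converge almost surely. They are uniformly integrable, because $N\le\tau$ and $n^{-1}\sum_{k\le n}f(k)\to\infty$. Equation (4) and Fatou's lemma therefore give

$$D(\pi_j)\to D(\pi),\qquad C(\pi)\le\liminf_j C(\pi_j).\tag{18}$$

By (6), this applies to greedy policies with bounded prices. By Helly's selection theorem and a diagonal argument, every sequence of threshold policies has a subsequence that converges pointwise to a threshold policy.

**Choice of the price.** Let $\pi_\lambda$ transmit exactly when $T_\delta<W_\delta$. It is a threshold policy by Theorem 2.

The policy $\pi'$ that always transmits from a large age $\Gamma$ onward has $C(\pi')<\infty$ and $D(\pi')=O(1/\Gamma)<\eta$. Since $\lambda D(\pi_\lambda)\le g_\lambda\le C(\pi')+\lambda D(\pi')$, the policy $\pi_\lambda$ is feasible for large $\lambda$. Let

$$\lambda^*=\inf\{\lambda>0:D(\pi_\lambda)\le\eta\}.$$

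Choose $\lambda_j\to\lambda^*$ in this set so that $\pi_{\lambda_j}$ converges to a threshold policy $\pi^+$. By (18), $D(\pi^+)\le\eta$.

If $\lambda^*=0$, every policy $\pi$ satisfies $C(\pi^+)\le\liminf_j g_{\lambda_j}\le C(\pi)$. So $\pi^+$ is optimal.

**Meeting the constraint.** If $\lambda^*>0$, a sequence of prices increasing to $\lambda^*$ likewise gives a threshold policy $\pi^-$ with $D(\pi^-)\ge\eta$. By property 4 of Lemma 1, both $\pi^+$ and $\pi^-$ are $\lambda^*$-greedy. By Theorem 2, they differ in at most one state at each age.

For an integer $n\ge0$, let $\pi^n$ follow $\pi^-$ at ages up to $n$ and $\pi^+$ at later ages. For $x=n+\mu$ with $0\le\mu\le1$, let $\pi^x$ use $\pi^{n+1}$ with probability $\mu$ and $\pi^n$ otherwise. Set $\pi^\infty=\pi^-$.

All these policies are $\lambda^*$-greedy, and (18) shows that $D(\pi^x)$ is continuous on $[0,\infty]$. Hence $D(\pi^x)=\eta$ for some $x$. Every feasible $\pi$ then satisfies

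$$C(\pi)\ge g_{\lambda^*}-\lambda^*\eta=C(\pi^x).$$

The policy $\pi^x$ has the stated form. ∎

## Appendix D: Proof of Lemmas 2 and 3

**Forgetting.** The function $z\Phi'(z)/\Phi(z)$ is continuous, is below $1$, and tends to $0$ at both ends of $(0,\infty)$. Let $\zeta<1$ be its supremum. For every $L\in[0,\infty]$, the map $y\mapsto\ln\Phi(Le^y)$ is $\zeta$-Lipschitz and takes values in $[\ln\Phi(0),\ln\bar z]$. Any two solutions of $x_{t+1}=L_{t+1}\Phi(x_t)$ started at time $1$ therefore satisfy

$$x_t\le e^{K\zeta^t}\tilde x_t\qquad(t\ge2).\tag{19}$$

Sending the starting time to $-\infty$ defines the stationary process $Z_t$, independently of the initial value. Solutions started at $z_*$ never fall below $z_*$, so $Z_t\ge z_*$.

**Mixing.** The entries of $\Sigma$ are positive. Hence every event $A$ determined by the readings after slot $t$ satisfies

$$\mathbb P(A)/K\le\mathbb P(A\mid\text{past up to }t)\le K\,\mathbb P(A),\tag{20}$$

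where $\mathbb P(A)$ is the stationary probability. The same holds in the controlled system given any history with no delivery in slot $t$, because the predicted odds then lie in $[\Phi(0),\bar z/q]$. In particular, $L_{t+1}\ge1$ has conditional probability at least some constant $p_0>0$.

**Proof of Lemma 2.** If $\xi=0$, then $z_*=0$ and $Z_0\le\bar zL_0$, so $Q(\epsilon)>0$.

Let $\xi>0$. We have

$$Z_t-z_*=(L_t-\xi)\Phi(Z_{t-1})+\xi\big(\Phi(Z_{t-1})-\Phi(z_*)\big).$$

The first term is at most $\bar z(L_t-\xi)$. The second is at most $\bar z$, and by concavity it is also at most $\rho(Z_{t-1}-z_*)$. Iterating gives the upper bound in (9). Any finitely many $V_j$ are simultaneously small with positive probability, so $Q(\epsilon)>0$.

For the lower bound, note that $Z_{-j}-z_*\ge y_0:=\Phi(z_*)\min\{V_j,1\}$. We may assume $y_0>0$. With $\sigma=p_{BI}/(p_{II}+p_{BI}z_*)$,

$$\xi\Phi(z_*+y)-z_*=\frac{\rho y}{1+\sigma y}.$$

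Hence $Z_0-z_*\ge y_j$, where $y_{i+1}=\rho y_i/(1+\sigma y_i)$. This recursion reads $\rho^{i+1}/y_{i+1}=\rho^i/y_i+\sigma\rho^i$. Therefore $\rho^j/y_j\le1/y_0+\sigma/(1-\rho)$, which gives the lower bound. ∎

**Proof of Lemma 3.** Put $z^\circ=\Phi(z_*)$, which exceeds $z_*$ because $\xi<1$. Take $\epsilon<z^\circ-z_*$, and write $S=[0,z_*+\epsilon]$ and $Q=Q(\epsilon)$.

*Step 1: the stationary filter visits $S$ within $O(1/Q)$ slots.* Let $x_k$ solve the recursion with $x_0=z^\circ$. On $\{Z_0\le z^\circ\}$ we have $Z_k\le x_k$. By (20), for $k\ge1$,

$$Q\ge Q(z^\circ-z_*)\,\mathbb P(x_k\in S)/K.$$

On $\{Z_0\ge z^\circ\}$ we have $Z_k\ge x_k$. Using (20) again, there is a constant $K_1$ such that, on this event,

$$\mathbb P(Z_k\in S\mid\text{past up to }0)\le K_1Q.\tag{21}$$

Let $n=\lceil1/(2K_1Q)\rceil$. For $1\le t\le n$, consider the event that $Z_t\in S$, $L_{t+1}\ge1$, and $Z_u\notin S$ for $t+1<u\le n$. On it, $Z_{t+1}\ge z^\circ$, so $t$ is the last visit to $S$ in $[1,n]$. These events are therefore disjoint. By (21) and $(n-1)K_1Q\le1/2$, each has probability at least $Qp_0/2$. Hence $Z$ visits $S$ during any $n$ consecutive slots with probability at least $p_0/(4K_1)$.

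*Step 2: removing the initial condition.* Let $\hat x_t$ solve the recursion with $\hat x_1=\infty$. By (19), there is $n_0=O(1+\ln(1+z_*/\epsilon))$ such that, for $t>n_0$,

$$Z_t\in S\quad\Longrightarrow\quad \hat x_t\le z_*+2\epsilon.$$

We claim that $n_0=O(1/Q)$. This is clear if $z_*=0$. Otherwise, (9) shows that $Z_0\in S$ forces $L_{-j}<1$ for the latest $\ln(1/\epsilon)/\ln(1/\rho)-O(1)$ readings. Each has conditional probability at most $1-p_0$. So $Q$ is bounded by a constant times a positive power of $\epsilon$, and the claim follows.

*Step 3: the controlled system.* Divide the ages above $\lfloor\Gamma\rfloor$ into blocks of $n_0+n=O(1/Q)$ slots, and restart $\hat x$ in each block. Up to the first transmission in a block, the actual odds are at most $\hat x$. The sequence $\hat x$ depends only on the readings in the block.

Steps 1 and 2 and (20) thus show that each block reached by the cycle contains a transmission with conditional probability at least $1/K$. The first such transmission is delivered with conditional probability at least $s/(1+z_*+2\epsilon)$. The number of blocks therefore has a geometric tail, uniformly in $\epsilon$ and $\Gamma$. This proves the lemma. ∎

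## Appendix E: Proof of Theorem 3

**Upper bound.** Take $\epsilon=2\epsilon_\eta$. Then $Q(\epsilon)^{-2}\le\epsilon/\eta^2$.

Under $\pi(\Gamma,\epsilon)$, the mean $\mathbb E\tau$ is continuous in $\Gamma$ and tends to infinity with it. At $\Gamma=1$ it is $O(\sqrt\epsilon/\eta)=o(1/\eta)$ by Lemma 3. For small $\eta$ we can therefore choose $\Gamma$ with

$$\mathbb E\tau=\frac{c+z_*+2\epsilon}{s\eta}.$$

This policy is feasible by the equality case of (10). By (10) and Lemma 3,

$$2C-1=\mathbb E\tau+\frac{\operatorname{Var}\tau}{\mathbb E\tau}\le\frac\kappa\eta+K\frac{\epsilon_\eta}\eta.$$

**Lower bound.** Take the optimal policy of Theorem 1. Put

$$\bar\tau=\frac\kappa\eta,\qquad \chi=\frac{z_\tau-z_*}{c+z_*},\qquad R=(\tau-\bar\tau)^2+\bar\tau^2\chi.$$

By (10), feasibility implies $\mathbb E\tau\ge\bar\tau(1+\mathbb E\chi)$. Hence

$$(2C-1-\bar\tau)\,\mathbb E\tau=\mathbb E(\tau-\bar\tau)^2+\bar\tau(\mathbb E\tau-\bar\tau)\ge\mathbb ER.\tag{22}$$

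Realize the first cycle on the stationary process conditioned on $X_1=I$. Since $\Psi\ge\Phi$ and $\Phi$ is increasing, the odds during the cycle are at least those of a device that only waits. By (19),

$$z_t\ge e^{-K\zeta^t}Z_t\ge e^{-K\zeta^t}z_*\qquad(2\le t\le\tau).\tag{23}$$

Let $\gamma=c/(c+z_*)$, so that $\chi\ge\gamma-1$. If $\tau\le\gamma\bar\tau/4$, then

$$R\ge\bar\tau^2(1-\gamma/2)+\bar\tau^2(\gamma-1)=\gamma\bar\tau^2/2.$$

If $\tau>\gamma\bar\tau/4$, then (23) gives $\bar\tau^2\chi\ge-K\bar\tau^2\zeta^{\gamma\bar\tau/4}=-o(1)$. In both cases $R\ge-o(1)$, uniformly.

Now put $\epsilon=\epsilon_\eta/4$ and $w=sp_I\sqrt\epsilon/(4\eta)$. Then $w=o(\bar\tau)$, and $w$ is bounded away from zero. Consider the event

$$A=\{|\tau-\bar\tau|<w,\ z_\tau\le z_*+\epsilon\}.$$

Outside $A$, for small $\eta$,

$$R\ge\min\Big\{\frac{\gamma\bar\tau^2}2,\ w^2-o(1),\ \frac{\bar\tau^2\epsilon}{c+z_*}\Big\}\ge\frac{\epsilon_\eta}{K\eta^2}.$$

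We claim that $\mathbb P(A)\le s$.

- If $w\le1/2$, the event allows at most one value of $\tau$. Delivery in any given slot has probability at most $s$.
- If $w>1/2$, it allows at most $4w$ values. On $A$, equation (23) and $\epsilon\ge\eta^2/4$ imply $Z_\tau\le z_*+2\epsilon$ for small $\eta$. Since $2\epsilon<\epsilon_\eta$, we have $Q(2\epsilon)<\eta/\sqrt{2\epsilon}$. A union bound gives $\mathbb P(A)\le4wQ(2\epsilon)/p_I\le s$.

As $s<1$ and $\epsilon_\eta/\eta^2\ge1$, it follows that $\mathbb ER\ge\epsilon_\eta/(K\eta^2)$ for small $\eta$. Finally, (10) and the upper bound give $\mathbb E\tau\le2C-1=O(1/\eta)$. Substituting in (22) yields

$$2C-1-\frac\kappa\eta\ge\frac{\epsilon_\eta}{K\eta}.\qquad∎$$

## Appendix F: Proof of Corollary 2

**Part 1.** Here $Q(\epsilon)\ge\mathbb P(L_0=0)>0$ for all $\epsilon$, so $\epsilon_\eta=\Theta(\eta^2)$.

**Part 2.** The positive matrix $P=\Sigma\operatorname{diag}(1-P_f,P_m)$ has the positive left eigenvector $(1,z_*)$ with eigenvalue $\nu$. Its row sums are below $1$, so $\nu<1$. The probability of $n$ consecutive idle reports is

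$$(p_I,1-p_I)\,P^n\,(1,1)^{\mathsf T}=\Theta(\nu^n).$$

An idle report has $V_j=0$, and a busy report has $V_j>1-\xi$. By (9), the event $Z_0\le z_*+\epsilon$ both implies and is implied by a final run of idle reports of length $\ln\epsilon/\ln\rho+O(1)$, with different constants in the two directions. Hence $Q(\epsilon)=\Theta(\epsilon^d)$ and $\epsilon_\eta=\Theta(\eta^{2/(1+2d)})$. Finally, $d<1/2$ is equivalent to $\nu^2>\rho$.

**Part 3.** Here $L_t=\xi\exp\big(Y_t\,\mathrm{snr}/(1+\mathrm{snr})\big)$. In either PU state, the probability of $V_j\le x$ is $\Theta(x^m)$ for $0<x\le1$. The $V_j$ are independent given the PU trajectory.

Take $n=\ln(1/\epsilon)/\ln(1/\rho)+O(1)$, with a suitable constant in each direction. By (9), the conditions $V_j\le K\epsilon\rho^{-j}$ for $j<n$ are necessary for $Z_0\le z_*+\epsilon$. The conditions $V_j\le\epsilon\rho^{-j}/(Kn)$ for $j<n$ are sufficient. Multiplying the probabilities gives

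$$\ln Q(\epsilon)=m\sum_{j<n}\ln(\epsilon\rho^{-j})+O(n\ln n)=-(1+o(1))\frac{m\ln^2(1/\epsilon)}{2\ln(1/\rho)}.$$

The definition of $\epsilon_\eta$ now gives $\ln(1/\epsilon_\eta)=(1+o(1))\sqrt{(2/m)\ln(1/\rho)\ln(1/\eta)}$. ∎
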